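# Gap-Free Polylogarithmic Regret for MDPs with Randomly Perturbed Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regret of on-policy reinforcement learning on generic finite-horizon episodic tabular Markov decision processes (MDPs). Logarithmic regret is usually explained by a positive suboptimality gap. However, when the rewards are fixed and only the transitions are generic, the gap can be exponentially small in the horizon. Gap-dependent bounds then fall back to $\sqrt T$, where $T$ is the total number of steps. We prove that polylogarithmic regret does not need a gap. Take any MDP, keep its rewards, multiply each transition probability by an independent uniform factor in $[1,1+\epsilon]$, and renormalize. For every $T$, optimistic value iteration with a variance-based bonus then has expected regret at most $\epsilon^{-1}\log^2T$ times a polynomial in the size of the MDP. The dependence on $\epsilon$ and $T$ is optimal. We also give a $Q$-learning algorithm, with memory linear in the number of states, that loses one logarithm and a polynomial factor, and we extend polylogarithmic regret to stationary kernels. The guarantees hold even when an exponentially small change in one transition row changes the optimal policy. To our knowledge, this is the first smoothed regret analysis of MDPs in which only the transitions are perturbed.

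## 1 Introduction

Reinforcement learning (RL) concerns an agent that learns to act in an unknown MDP by interacting with it. We consider episodic tabular MDPs with $S$ states, $A$ actions and $H$ steps per episode. Over $K$ episodes, or $T=KH$ steps, the worst-case regret is $\tilde\Theta(\sqrt{H^2SAT})$. This rate is attained by model-based algorithms (Azar et al., 2017) and by model-free, or $Q$-learning, algorithms (Zhang et al., 2020; Li et al., 2021).

Algorithms often do much better, and the standard explanation is the minimum suboptimality gap $\Delta_{\min}$ (Simchowitz & Jamieson, 2019; Yang et al., 2021; Xu et al., 2021). For $Q$-learning with variance estimators and reference-advantage decomposition, Zheng et al. (2025) proved the regret bound

$$O\left(\frac{(\mathbb Q^\star+\beta^2H)H^3SA\log(SAT)}{\Delta_{\min}}+\frac{H^7SA\log^2(SAT)}{\beta}\right),\tag{1}$$

where $\mathbb Q^\star$ is the maximum conditional variance and $\beta$ is a hyper-parameter. Later work refined the gaps and the variances (Chen et al., 2025; Zhang et al., 2025; 2026). Such bounds are taken to describe typical behavior because every non-degenerate finite MDP has $\Delta_{\min}>0$.

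This argument says nothing about the size of the gap. Rewards are usually chosen by a designer and are often sparse, so it is the transitions that one can expect to be generic. Generic transitions do not produce a usable gap. With two states, uniformly random transitions and a single terminal reward, $\mathbb Q^\star/\Delta_{\min}$ is exponentially large in $H$. Already for $H=\Theta(\log K)$, Equation (1) and its refinements are at least $K^{1/2-o(1)}$. This leaves the following question:

<p align="center"><i>Does a typical MDP allow polylogarithmic regret with a constant that is polynomial in its size, and can Q-learning achieve it?</i></p>

We formalize "typical" through smoothed analysis (Spielman & Teng, 2004). An adversary chooses the MDP, and its transition probabilities are then slightly perturbed. The rewards are unchanged and no new transition is created.

There are three difficulties. First, the perturbation does not separate the action values, as a perturbation of the rewards would. Second, it does not even make the optimal policy stable, so we cannot argue that the instance is far from degenerate. Third, a $Q$-learning update averages value estimates from different times. Its error at a state-action pair is therefore not controlled by the variance at that pair, which is the only scale at which the perturbation acts.

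**Summary of our contributions.** We answer both parts of the question affirmatively.

- **Optimal Smoothed Regret.** For a relative perturbation of size $\epsilon$ and i.i.d. initial states, optimistic value iteration has expected regret
$$O\left(\frac{\Gamma S^3AH^3\Lambda}{\epsilon}\log^2(SAT)\right).\tag{2}$$
Here $\Gamma\le S$ bounds the number of successors of an action. The factor $\Lambda$ is at most $1+\min\{\log K,H\log(2/\bar p)\}$, where $\bar p$ is the smallest positive probability in the original MDP. Adversarial initial states cost a factor of $S$. The algorithm knows neither $\epsilon$ nor the original MDP. Even an algorithm that knows both can be forced to incur $\Omega(\epsilon^{-1}\log^2K)$.

- **Model-Free and Stationary Versions.** A new $Q$-learning algorithm achieves Equation (2) up to a polynomial factor and one logarithm, with $O(SAH)$ memory and $O(SAH\log K)$ policy switches. Polylogarithmic regret also holds for stationary MDPs, where one perturbation is shared by all steps.

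- **Separation from Gap-Dependent Analysis.** On the two-state example our regret is polylogarithmic, while bonuses with a term of order $n^{-1/2}$ or $n^{-3/4}$ that ignores the variance lead to polynomial regret. We also construct MDPs whose optimal policy stays exponentially unstable under every small perturbation.

- **Technical Novelty and Contributions.** We weight each bonus by the fraction of additional visits that it would attract to its state-action-step triple. This gives a regret bound on every MDP in which no gap appears. The weights are increments of a monotone function, so their average can be bounded without counting how often the optimal policy changes.

## 2 Preliminaries

We write $[C]=\{1,\dots,C\}$, $x_+=\max\{x,0\}$ and $\iota=2\log(4SAT)$. Note that $\sum_{n\le K}1/n\le\iota$.

**Tabular episodic MDP.** Let $\mathcal S$ and $\mathcal A$ be the state and action sets. A triple $z=(s,a,h)\in\mathcal S\times\mathcal A\times[H]$ has a deterministic reward $r(z)\in[0,1]$, observed on a visit, and a *row* $\mathbb P_z$, which is the law of the next state. We write $\mathbb P_zf$ and $\mathbb V_zf$ for the mean and variance of $f:\mathcal S\to\mathbb R$ under this row.

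In episode $k$, an adversary picks the law $\mu^k$ of the initial state from a fixed set $\mathcal I$ of $I$ distributions. The adversary may know the MDP and the history. The case $I=1$ gives i.i.d. initial states. Taking $\mathcal I$ to be all point masses gives the setting of Zheng et al. (2025).

**Policies, value functions and regret.** The functions $V_h^\pi,V_h^\star,Q_h^\star$ are defined as usual and vanish at step $H+1$. We write $Q(z)$ for $Q_h(s,a)$. The gap of a triple is $\Delta(z)=V_h^\star(s)-Q^\star(z)$, and $\Delta_{\min}$ is the smallest positive gap. Let $\sigma_z^2=\mathbb V_zV_{h+1}^\star$ and $\mathbb Q^\star=\max_z\sigma_z^2$.

Let $w_\mu^\pi(z)$ be the probability that $\pi$ visits $z$ when started from $\mu$. The loss of a policy is

$$g_\mu(\pi):=\mu V_1^\star-\mu V_1^\pi=\sum_zw_\mu^\pi(z)\Delta(z),\tag{3}$$

and $\mathrm{Regret}(T)=\sum_{k=1}^Kg_{\mu^k}(\pi^k)\le T$. We omit $\mu$ when it is fixed.

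**Smoothed MDPs.** The rewards and the set $\mathcal I$ are fixed first. The rows are then drawn once, before learning starts.

**Definition 2.1.** For $\epsilon\in(0,1]$, the **$\epsilon$-perturbation** of an MDP with rows $\bar{\mathbb P}_z$ has rows $\mathbb P_z(s')\propto\bar{\mathbb P}_z(s')\xi_{z,s'}$, where the $\xi_{z,s'}$ are independent and uniform on $[1,1+\epsilon]$.

Our main theorems need only the following property.

**Definition 2.2.** A random MDP is **$\phi$-smooth**, for $\phi\ge1$, if its rows are independent and the following holds. For every $z$ and $v\in[0,1]^{\mathcal S}$ there is a number $\bar\sigma\ge0$ such that $\mathbb V_zv\le\bar\sigma^2$ almost surely and
$$\bar\sigma^2\Pr[\mathbb P_zv\in J]\le\phi|J|\quad\text{for every interval }J.$$

Rows with a single successor satisfy this with $\bar\sigma=0$. By Lemma B.1, an $\epsilon$-perturbation is $(48\Gamma/\epsilon)$-smooth. Rows drawn uniformly from the simplex, as in the experiments of Zheng et al. (2025), are $S$-smooth.

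Let $p_{\min}$ be the smallest positive entry of the rows and of the distributions in $\mathcal I$. We set
$$\Lambda:=1+\min\{\log K,\ H\,\mathbb E\log(1/p_{\min})\}.$$

## 3 Main results

Subsection 3.1 gives the algorithms and their smoothed regrets. Subsection 3.2 presents the technical tool behind them, and Subsection 3.3 shows that gaps cannot explain the results.

### 3.1 Smoothed Regrets

Both algorithms use the same update. Given $N\ge1$ samples from $\mathbb P_z$, let $\hat{\mathbb P}$ and $\hat{\mathbb V}$ be their empirical mean and variance operators, and set

$$Q(z)=\min\left\{H-h+1,\ r(z)+\hat{\mathbb P}V_{h+1}+\sqrt{\frac{\lambda\hat{\mathbb V}V_{h+1}}{N}}+\frac{4\lambda H}{N}\right\},\qquad V_h(s)=\max_aQ_h(s,a).\tag{4}$$

If $N=0$, set $Q(z)=H-h+1$. Greedy policies break ties deterministically.

**Algorithm 1 (VI-Bernstein).** Before each episode, apply Equation (4) for $h=H,\dots,1$ with all past samples and $\lambda=2S\iota$. Then act greedily.

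This is a standard variant of UCBVI (Azar et al., 2017). In Theorems 3.1–3.4, expectations include the draw of the MDP.

**Theorem 3.1.** *On every $\phi$-smooth MDP and for every $K$, VI-Bernstein satisfies*
$$\mathbb E[\mathrm{Regret}(T)]=O\big(\phi IS^3AH^3\Lambda\,\iota^2\big).$$

VI-Bernstein stores all transition counts. Our model-free algorithm stores only visit counts. When it needs its old data, it collects similar data again by imitating its own past behavior.

**Algorithm 2 (Q-Resample).** Initialize $Q(z)=H-h+1$, $N(z)=0$ and $k=0$. Repeat the following until $K$ episodes have been played in total.

1. *Greedy phase.* Play the greedy policy. After each episode, increment $k$ and the counts $N(z)$ of the visited triples. Stop when $N(z)+1$ has just become a power of two for some $z$.
2. *Imitation policy.* Let $\rho_h(a\mid s)=N(s,a,h)/\sum_{a'}N(s,a',h)$, with an arbitrary choice if the denominator is zero.
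3. *Sweep.* For $h=H,\dots,1$, play $\rho$ for $k$ episodes without changing $N$ or $k$. For each triple of step $h$, record its number of visits in these episodes and the sums of $V_{h+1}(s_{h+1})$ and its square. Then apply Equation (4) at step $h$ to these samples with $\lambda=2\iota$.

**Theorem 3.2.** *Q-Resample stores $O(SAH)$ numbers and changes its policy at most $2SAH\log_2(K+1)$ times. On every $\phi$-smooth MDP with $I=1$,*
$$\mathbb E[\mathrm{Regret}(T)]=O\big(S^3A^2H^5(\phi\Lambda+H^2)\,\iota^3\big).$$

The next result shows that Theorem 3.1 has the right dependence on $K$, $A$ and the amount of noise. It is a finite-time form of the $\log^2K$ phenomenon found by Lai (1987) for bandits.

**Theorem 3.3.** *Let $S\ge3$ and $A,H,\phi\ge2$. There is a $\phi$-smooth MDP with $I=1$ on which every algorithm has expected regret $\Omega(\phi SAH\log^2K)$ for all $K\ge(32\phi^2SA^2)^2$. For $A=2$ and every $\epsilon\in(0,1]$, there is an $\epsilon$-perturbation on which every algorithm has expected regret $\Omega(SH\epsilon^{-1}\log^2K)$ for all $K\ge CS^2/\epsilon^4$, where $C$ is an absolute constant.*

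Definition 2.1 perturbs different steps independently. Polylogarithmic regret does not depend on this feature.

**Theorem 3.4.** *Suppose that $\mathbb P_{(s,a,h)}=P_{s,a}$ for all $h$, where $P$ is obtained by perturbing an arbitrary stationary kernel once, as in Definition 2.1, with $\epsilon\le1/H$. Suppose that the rewards are known and the initial state is fixed. There is an algorithm, knowing neither $\epsilon$ nor the original kernel, with*
$$\mathbb E[\mathrm{Regret}(T)]\le\mathrm{poly}(S,A,H)\,\epsilon^{-1}\iota^5.$$

Unlike Algorithms 1 and 2, this algorithm is not computationally efficient. Theorem 3.1 is proved in Section 4. Theorems 3.2, 3.3 and 3.4 are proved in Appendices C, D and E.

**Comparisons with worst-case and Bayesian bounds.** Our bounds improve on $\sqrt{H^2SAT}$ once $K\ge\mathrm{poly}(S,A,H)\phi^2$, up to logarithms. This threshold does not depend on the rewards or on the original kernel. Goo & Hong (2026) prove a $\sqrt K$-type Bayesian regret bound for arbitrary priors. Theorem 3.1 gives a polylogarithmic bound for all $\phi$-smooth priors, with an algorithm that does not know the prior.

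### 3.2 Our Technical Tool: Response Functions

Fix an MDP, a triple $z$ and $\mu\in\mathcal I$. Suppose that the reward of $z$ is raised by $t$. The *response function* records how often an optimal policy then visits $z$:
$$w_{z,\mu}(t):=\min\big\{w_\mu^\pi(z):\ \pi\text{ is deterministic and maximizes }\mu V_1^\pi+t\,w_\mu^\pi(z)\big\}.$$
It is the left derivative of a maximum of affine functions of $t$, so it is nondecreasing. For $t\ge0$, define

$$\kappa_{z,\mu}(t):=\frac{w_{z,\mu}(t)-w_{z,\mu}(0)}{w_{z,\mu}(t)+1/K},\qquad\kappa_z(t):=\max_{\mu\in\mathcal I}\kappa_{z,\mu}(t).\tag{5}$$

Up to the regularization by $1/K$, this is the fraction of the visits to $z$ that are caused by the extra reward. It lies in $[0,1]$ and is nondecreasing in $t$. For $\alpha\ge1$, let

$$b_z(n):=\sigma_z\sqrt{\alpha/n},\qquad\Psi(\alpha):=\sum_z\sum_{n=1}^Kb_z(n)\,\kappa_z\big(2SH\,b_z(n)\big).\tag{6}$$

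**Theorem 3.5.** *On every fixed MDP, VI-Bernstein has expected regret at most*
$$4\Psi(16S\iota)+O(S^2AH^3\iota^2).$$
*If $I=1$, Q-Resample has expected regret $O\big(SAH^2\iota\,\Psi(192\iota)+S^3A^2H^7\iota^3\big)$.*

This theorem recovers the familiar regimes up to polynomial and logarithmic factors.

- Since $\kappa_z\le1$, we always have $\Psi(\alpha)\le2\sum_z\sigma_z\sqrt{\alpha K}$.
- If optimal actions are unique, an extra reward $t<\Delta_{\min}$ leaves them unchanged, so $\kappa_z(t)=0$. This gives $\Psi(\alpha)\le4\alpha SH\sum_z\sigma_z^2/\Delta_{\min}$.
- If $\mathbb Q^\star=0$, then $\Psi=0$. The regret of Q-Resample then does not depend on the gap, whereas Equation (1) scales as $\Delta_{\min}^{-1/3}$ with the best $\beta$.

Response functions suit smoothed analysis for the following reason. Given all other rows, the row $\mathbb P_z$ affects optimal behavior only through the number $Q^\star(z)$. Perturbing the row therefore shifts the response function horizontally by a random amount. The shift is tiny when $\sigma_z$ is tiny, but a variance-based bonus is then tiny as well.

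### 3.3 Separation from Gap-Dependent Bounds

Consider the following *two-state ensemble*. There are states $\{0,1\}$, two actions and a fixed initial state $s_1$. The only nonzero reward is $1$, earned in state $1$ at step $H$. All rows are independent and uniform, so the ensemble is $2$-smooth. Let $\Delta$ be the positive gap at $s_1$ in step $1$, and let $n^k(z)$ be one plus the number of visits to $z$ before episode $k$.

**Theorem 3.6.** *There are absolute constants $c_0,\epsilon_0>0$ with the following properties.*

*(a) In the two-state ensemble with $H=\lceil c_0\log K\rceil$, we have $\Delta=K^{-1/2+o(1)}$ and $\sigma_z^2=K^{-o(1)}$ for all triples of step $H-1$, with probability tending to one.*

*(b) Fix $\theta\in[1/2,1)$. Suppose that, on this ensemble and with probability at least $1/2$, the estimates $Q^k$ of an algorithm satisfy both of the following:*

- *(i) $Q^k(z)\ge Q^\star(z)+n^k(z)^{-\theta}$ for all $k$ and both triples $z=(s_1,a,1)$;*
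- *(ii) $\min_{k\le K}\max_aQ_1^k(s_1,a)\le V_1^\star(s_1)+K^{-1/2+o(1)}$.*

*Then its expected regret is at least $K^{1/(2\theta)-1/2-o(1)}$.*

*(c) For every $H\ge14$ there is an MDP with three states and two actions such that, for $\epsilon\le\epsilon_0$, every outcome of its $\epsilon$-perturbation is unstable: moving mass $(2/3)^{H-3}$ within one row gives an MDP that shares no optimal policy with it.*

The proof is in Appendix F.

**Comparisons with existing works.** By part (a), Equation (1) and the gap-dependent bounds of Chen et al. (2025) and Zhang et al. (2025; 2026) are at least $K^{1/2-o(1)}$ on this ensemble. Theorems 3.1 and 3.2 give $\mathrm{polylog}(K)$.

Part (b) shows that the bonuses matter as well as the analysis. UCB-Hoeffding (Jin et al., 2018) has $\theta=1/2$. UCB-Advantage and Q-EarlySettled-Advantage (Zhang et al., 2020; Li et al., 2021) have $\theta=3/4$. Their published optimism proofs give (i) when each bonus constant is one larger than those proofs require, and their worst-case analyses give (ii). The resulting regrets are at least $K^{1/2-o(1)}$ and $K^{1/6-o(1)}$, respectively.

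The two MDPs in part (c) take $2^{\Omega(H)}$ episodes to distinguish. Our regret bounds thus take effect long before an optimal policy can be identified.

## 4 Proof of Theorem 3.1

This section also proves the first claim of Theorem 3.5.

**Notations.** Let $Q$ be a table with values in $[0,H]$, and put $V_h=\max_aQ_h(\cdot,a)$ and $V_{H+1}=0$. Its *surplus* is $E(z)=Q(z)-r(z)-\mathbb P_zV_{h+1}$. For $1\le\alpha\le\gamma$ and positive counts $n(z)$, call $Q$ *$(\alpha,\gamma)$-locally optimistic* if

$$0\le E(z)\le\sqrt{\frac{\alpha\mathbb V_zV_{h+1}}{n(z)}}+\frac{\gamma H}{n(z)}\qquad\text{for all }z.\tag{7}$$

The surplus and the condition $E\ge0$ are from Simchowitz & Jamieson (2019).

**Lemma 4.1.** *Consider $K$ episodes, not necessarily consecutive, in which the agent plays the greedy policies $\pi^k$ of tables $Q^k$. Let $n^k(z)$ be one plus the number of visits to $z$ in the first $k-1$ of them. Suppose that, with probability at least $1-1/T$, every $Q^k$ satisfies Equation (7) with the counts $n^k$. Then*
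$$\mathbb E\sum_{k=1}^Kg_{\mu^k}(\pi^k)\le4\Psi(\alpha)+6\gamma SAH^3\iota+1.$$

**Lemma 4.2.** *For a $\phi$-smooth MDP, $\mathbb E\Psi(\alpha)\le2\alpha\phi IS^2AH^3\Lambda\iota$.*

Step 1 verifies Equation (7). Steps 2 and 3 prove Lemma 4.1, and Step 4 proves Lemma 4.2.

**Step 1: Bounding the surplus.** Apply Bernstein's inequality to the first $N$ samples of each row, and take a union bound. With probability at least $1-2S^2ATe^{-\iota}\ge1-1/T$,

$$|\hat{\mathbb P}_z(s')-\mathbb P_z(s')|\le\sqrt{2\iota\,\mathbb P_z(s')/N}+2\iota/N\qquad\text{for all }z,\ s',\ N\in[K].\tag{8}$$

Multiply by $|f(s')-\mathbb P_zf|$, sum over $s'$ and apply Cauchy–Schwarz. For all $f\in[0,H]^{\mathcal S}$ simultaneously, and with $\lambda=2S\iota$, we obtain

$$|(\hat{\mathbb P}_z-\mathbb P_z)f|\le\sqrt{\lambda\mathbb V_zf/N}+\lambda H/N.\tag{9}$$

Lemma B.2 then gives $0\le E(z)\le2\sqrt{\lambda\mathbb V_zV_{h+1}/N}+6\lambda H/N$. If $N=0$, we have $0\le E(z)\le H$. Since $n=N+1\le2N$ for $N\ge1$, VI-Bernstein satisfies Equation (7) with $\alpha=16S\iota$ and $\gamma=24S\iota$.

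**Step 2: Cancelling the visits shared with an optimal policy.** Fix an episode in which Equation (7) holds, and drop the index $k$. Let $\pi^\star$ be a deterministic optimal policy. Write
$$w=w^\pi,\qquad w^\star=w^{\pi^\star},\qquad u=(w-w^\star)_+,\qquad\zeta=\sum_z\frac{w(z)}{n(z)}.$$
The table $Q$ solves the Bellman optimality equation for the rewards $r+E$, so $\pi$ is optimal for these rewards. Comparing it with $\pi^\star$ and using $E\ge0$ gives

$$g(\pi)\le\sum_z\big(w(z)-w^\star(z)\big)E(z)\le\sum_zu(z)E(z).\tag{10}$$

Let $D_h=V_h-V_h^\star$. Then
$$0\le D_h(s)\le(V_h-V_h^\pi)(s)=\mathbb E^\pi\Big[\sum_{h'\ge h}E(z_{h'})\,\Big|\,s_h=s\Big].$$
Equation (7) and $E\le H$ imply $E(z)^2\le4\gamma H^2/n(z)$. By Jensen's inequality and Cauchy–Schwarz, $\mathbb E^\pi D_h(s_h)^2\le4\gamma H^3\zeta$. Summing over the steps gives
$$\sum_zw(z)\,\mathbb P_zD_{h+1}^2\le4\gamma H^4\zeta.$$

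Now insert Equation (7) into Equation (10), and use $\sqrt{\mathbb V_zV_{h+1}}\le\sigma_z+\sqrt{\mathbb P_zD_{h+1}^2}$. Since $u\le w$, Cauchy–Schwarz yields

$$g(\pi)\le\sum_zu(z)b_z+\sqrt{\alpha\zeta\cdot4\gamma H^4\zeta}+\gamma H\zeta\le\sum_zu(z)b_z+3\gamma H^2\zeta,\tag{11}$$

where $b_z$ stands for $b_z(n(z))$.

**Step 3: Charging the bonuses to the response functions.** We claim that, for every $z$ and $t\ge0$,

$$t\big(w(z)-w^\star(z)\big)-g(\pi)\le t\big(w(z)+1/K\big)\kappa_{z,\mu}(t).\tag{12}$$

Write $w_0=w_{z,\mu}(0)$ and $w_t=w_{z,\mu}(t)$, and note that $w^\star(z)\ge w_0$.

- Suppose that $w(z)\le w_t$. The left side is at most $t(w(z)-w_0)$. The claim follows because $x\mapsto(x-w_0)/(x+1/K)$ is increasing.
- Suppose that $w(z)>w_t$. The policy defining $w_t$ maximizes $tw^{\pi'}(z)-g(\pi')$, so $tw(z)-g(\pi)\le tw_t$. The left side is therefore at most $t(w_t-w_0)=t(w_t+1/K)\kappa_{z,\mu}(t)$, and the claim follows.

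Since $\pi$ is deterministic, at most $SH$ triples have $u(z)>0$. Double Equation (11), subtract $g(\pi)$ from both sides, and apply Equation (12) with $t=2SHb_z$:
$$\begin{aligned}g(\pi)&\le\frac1{SH}\sum_{z:u(z)>0}\big(2SH\,b_zu(z)-g(\pi)\big)+6\gamma H^2\zeta\\&\le2\sum_z\big(w(z)+1/K\big)\,b_z\,\kappa_z(2SHb_z)+6\gamma H^2\sum_z\frac{w(z)}{n(z)}.\end{aligned}$$

It remains to sum over the episodes. Let $w^k(z)$ be the conditional probability of visiting $z$ in episode $k$. Each visit increments $n^k(z)$. Hence every fixed $f:[K]\to[0,\infty)$ satisfies
$$\mathbb E\sum_kw^k(z)f(n^k(z))\le\sum_{n=1}^Kf(n),\qquad\frac1K\sum_kf(n^k(z))\le\sum_{n=1}^Kf(n).$$
The episodes satisfying Equation (7) thus contribute at most $4\Psi(\alpha)+6\gamma SAH^3\iota$ in expectation. The failure event contributes at most $1$. This proves Lemma 4.1 and, with Step 1, the first claim of Theorem 3.5.

**Step 4: Averaging over one row.** Fix $z=(s,a,h)$ and $\mu$, and condition on all rows except $\mathbb P_z$. This fixes $V_{h+1}^\star$. It also fixes every $w_\mu^\pi(z)$, which depends only on rows of earlier steps.

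Let $G(x)$ be the optimal value from $\mu$ when taking $z$ pays $x$ and ends the episode. This convex function does not depend on $\mathbb P_z$. Its left derivative $\omega$ is nondecreasing and takes values in $\{0\}\cup[q,1]$. Here $q$ is the smallest positive value of $w_\mu^\pi(z)$ over deterministic policies, or $1$ if there is none, so $q\ge p_{\min}^H$.

Raising $r(z)$ by $t$ changes only one action value at steps $h,\dots,H$, namely $Q^\star(z)$. By backward induction, the resulting optimal value is $G(Q^\star(z)+t)$. Therefore
$$w_{z,\mu}(t)=\omega\big(Q^\star(z)+t\big).$$

We claim that

$$\kappa_{z,\mu}(t)\le L\big(Q^\star(z)+t\big)-L\big(Q^\star(z)\big)\tag{13}$$

for either of two nondecreasing functions $L$. The first is $\log(\omega+1/K)$. The second equals $\log\omega$ where $\omega>0$ and $\log q-1$ where $\omega=0$. Both cases follow from $1-1/x\le\log x$ and $\kappa_{z,\mu}\le1$.

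One of these functions has total increase at most $\ell:=1+\min\{\log K,\log(1/q)\}$. For that function, Fubini's theorem gives

$$\int_{\mathbb R}\big(L(x+t)-L(x)\big)\,dx\le t\ell.\tag{14}$$

Apply Definition 2.2 to $V_{h+1}^\star/H$ and rescale. We obtain a number $\bar\sigma$ with $\sigma_z\le\bar\sigma$ almost surely. If $\bar\sigma=0$, the triple contributes nothing to $\Psi$. Otherwise $Q^\star(z)=r(z)+\mathbb P_zV_{h+1}^\star$ has density at most $\phi H/\bar\sigma^2$.

Let $\bar b=\bar\sigma\sqrt{\alpha/n}$. The monotonicity of $\kappa_{z,\mu}$ and Equations (13) and (14) give, conditionally on the other rows,
$$\mathbb E\big[b_z(n)\,\kappa_{z,\mu}(2SHb_z(n))\big]\le\bar b\cdot\frac{\phi H}{\bar\sigma^2}\cdot2SH\bar b\,\ell=\frac{2\alpha\phi SH^2\ell}{n}.$$
The variance has cancelled. Since $\mathbb E\ell\le\Lambda$, summing over $\mu$, $z$ and $n$ proves Lemma 4.2. Theorem 3.1 follows by taking $\alpha=16S\iota$. ∎

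*Remark 1:* Equation (14) does not depend on the number of jumps of $\omega$. The optimal policy may change exponentially often along the line, because only the total increase of the visit probability matters.

## 5 Conclusion

We have shown that a small relative perturbation of the transitions makes any tabular MDP learnable with polylogarithmic regret and polynomial constants, whatever its rewards and gaps. The result extends to $Q$-learning and to stationary kernels. The powers of $S$ and $H$ in our upper and lower bounds do not match. It also remains open whether $Q$-learning can attain $\log^2T$ or handle adversarial initial states, and whether Theorem 3.4 can be achieved in polynomial time.

---

Appendix A discusses related work, and Appendix B collects general lemmas. Appendices C–F contain the remaining proofs.

## A Related work

**Suboptimality gap and variance.** Simchowitz & Jamieson (2019) bound the regret by surpluses that are clipped at the scale of the gaps. Equation (6) replaces this threshold by a weight in $[0,1]$. Zanette & Brunskill (2019) introduced $\mathbb Q^\star$, and our treatment of the second-order terms in Step 2 follows these two papers. Zheng et al. (2025) showed that variance estimators improve the gap-dependent regret of $Q$-learning. The ratio of variance to gap in their bound is our starting point.

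**Smoothed analysis.** Perturbing a linear objective separates the best solution from the second best (Beier & Vöcking, 2006). Li et al. (2020) perturb rewards to create action gaps, and Loff & Skomra (2024) perturb payoffs to bound a condition number of deterministic games. Theorem 3.6 shows that perturbed transitions give no such separation. Christ & Yannakakis (2023) use perturbations that preserve the transition graph to study the running time of policy iteration. Step 4 is related in spirit to bounds on the curvature of a smoothed maximum in online learning (Abernethy et al., 2014).

**Other fast rates.** Polylogarithmic Bayesian regret is known for bandits (Lai, 1987; Atsidakou et al., 2023). Hu et al. (2021) and Duan & Wainwright (2024) obtain fast rates in RL under margin or stability conditions on the instance. We assume neither.

**Other ideas used in the proofs.** The sweep of Q-Resample is phased $Q$-learning (Kearns & Singh, 1998). Its imitation policy is an empirical version of the Markov policy that reproduces a given occupancy measure (Derman & Strauch, 1966). Appendix D uses a two-point argument as in Bubeck et al. (2013). Appendix E uses policy elimination and a multiplicative comparison of kernels, as in Qiao et al. (2022). Appendix F adapts the composition of tent maps from Telgarsky (2016).

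## B General Lemmas

**Lemma B.1.** *Suppose that every row has at most $\Gamma$ successors. (a) An $\epsilon$-perturbation is $(48\Gamma/\epsilon)$-smooth. (b) Independent rows that are uniform on the simplices over prescribed supports are $\Gamma$-smooth.*

*Proof.* (a) Let $p$ be the original row and let $v\in[0,1]^{\mathcal S}$. Put $c=\sum_lp_lv_l$ and $m=\sum_lp_l|v_l-c|$. Since $\mathbb P_z(l)\le2p_l$, we have $\mathbb V_zv\le2m=:\bar\sigma^2$. We may assume that $m>0$.

The states with $|v_l-c|<3m/4$ contribute at most $3m/4$ to $m$. Hence some state $i$ satisfies both $|v_i-c|\ge3m/4$ and $p_i|v_i-c|\ge m/(4\Gamma)$.

Let $Y=\mathbb P_zv$. Since every $\xi_l$ lies in $[1,2]$,
$$|Y-c|\le\Big|\sum_lp_l(\xi_l-3/2)(v_l-c)\Big|\le m/2.$$
Thus $|v_i-Y|\ge|v_i-c|/3$, and
$$\left|\frac{\partial Y}{\partial\xi_i}\right|=\frac{p_i|v_i-Y|}{\sum_lp_l\xi_l}\ge\frac m{24\Gamma}.$$
Given the other factors, $Y$ is monotone in $\xi_i$ and has density at most $24\Gamma/(\epsilon m)$. This proves (a).

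(b) Let $d\le1$ be the range of $v$ on the support, and take $\bar\sigma=d$. The simplex contains the two cones over any slice $\{Y=y\}$ whose apexes are vertices minimizing and maximizing $v$. By the volume formula for cones, the density of $Y$ is at most $(\Gamma-1)/d$ when $d>0$. ∎

**Lemma B.2.** *Suppose that Equation (9) holds for $f=V_{h+1}$ and for $f_2=(f-\mathbb P_zf)^2/H$. Then the update in Equation (4) satisfies*
$$0\le E(z)\le2\sqrt{\lambda\mathbb V_zf/N}+6\lambda H/N.$$

*Proof.* Let $\sigma^2=\mathbb V_zf$, $\hat\sigma^2=\hat{\mathbb V}f$ and $d=H\sqrt{\lambda/N}$. Since $\mathbb V_zf_2\le\sigma^2$, Equation (9) for $f_2$ gives
$$|\hat{\mathbb P}(f-\mathbb P_zf)^2-\sigma^2|\le\sigma d+d^2.$$
Equation (9) for $f$, together with $|(\hat{\mathbb P}-\mathbb P_z)f|\le H$, gives $|(\hat{\mathbb P}-\mathbb P_z)f|\le2d$. Therefore
$$\sigma^2-\sigma d-5d^2\le\hat\sigma^2\le(\sigma+d)^2,$$
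which implies $\sigma-3d\le\hat\sigma\le\sigma+d$.

The bonus in Equation (4) thus lies between $\sigma\sqrt{\lambda/N}+\lambda H/N$ and $\sigma\sqrt{\lambda/N}+5\lambda H/N$. With Equation (9), this proves both inequalities before truncation. Truncation preserves them because $r(z)+\mathbb P_zf\le H-h+1$. ∎

**Lemma B.3.** *Let $X_i\in[0,1]$ be adapted, with conditional means $Y_i$, and let $\theta>0$. With probability at least $1-2e^{-\iota}$, for all $k$,*
$$\sum_{i\le k}X_i\le e^\theta\Big(\sum_{i\le k}Y_i+\frac\iota\theta\Big),\qquad\sum_{i\le k}Y_i\le e^\theta\Big(\sum_{i\le k}X_i+\frac\iota\theta\Big).$$

*Proof.* Both processes $\exp\big(\pm\theta\sum X_i-(e^{\pm\theta}-1)\sum Y_i\big)$ are supermartingales. Apply Ville's inequality, and use $e^\theta-1\le\theta e^\theta$ and $1-e^{-\theta}\ge\theta e^{-\theta}$. ∎

## C Proof of Theorem 3.2

Each triple triggers at most $\log_2(K+1)$ sweeps. Hence there are at most $J=SAH\log_2(K+1)$ sweeps and at most $2J$ policy changes. The memory bound is immediate.

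For the analysis, continue the algorithm until it has played $K$ *greedy* episodes. This can only increase the regret.

**Step 1: The imitation policy reproduces the counts.** Consider a sweep after $k$ greedy episodes. Let $N_h$ be the row vector of state counts at step $h$, and let $P_h^\rho$ be the state transition matrix of $\rho$ at that step. Define $M_1=k\mu$ and $M_{h+1}=N_hP_h^\rho$.

Since $N(s,a,h)=N_h(s)\rho_h(a\mid s)$, the entry $M_h(s)$ is the sum, over greedy episodes, of the conditional probabilities of entering $s$ at step $h$. Apply Lemma B.3 with $\theta=1/H$. Outside an event of probability $2SHe^{-\iota}$, for all $k$ and $h$ we have, entrywise,

$$N_h\le e^{1/H}(M_h+H\iota\mathbf 1),\qquad M_h\le e^{1/H}(N_h+H\iota\mathbf 1).\tag{15}$$

Let $W_1=k\mu$ and $W_{h+1}=W_hP_h^\rho$. These are the expected state counts in $k$ episodes of $\rho$. Let $\nu_1=H\iota\mathbf 1$ and $\nu_{h+1}=\nu_hP_h^\rho+H\iota\mathbf 1$. Induction on $h$ with Equation (15) gives

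$$N_h\le e^{h/H}(W_h+\nu_h),\qquad W_h\le e^{h/H}(N_h+\nu_h),\qquad\|\nu_h\|_1\le n_0:=SH^2\iota.$$

Multiply these inequalities by $\rho_h(a\mid s)$. With Equation (3) and $\Delta(z)\le H$, we obtain

$$kw^\rho(z)\ge N(z)/e-n_0,\qquad k\,g(\rho)\le e\Big(\sum_zN(z)\Delta(z)+H^2n_0\Big).\tag{16}$$

**Step 2: Each sweep is locally optimistic.** Let $\check N(z)$ be the number of fresh samples used for $z$. By the Chernoff bound, if $kw^\rho(z)\ge8\iota$, then $\check N(z)\ge kw^\rho(z)/2$ except with probability $e^{-\iota}$.

The function $V_{h+1}$ is fixed before these samples are drawn. Given $\check N(z)\ge1$, the samples are i.i.d. from $\mathbb P_z$. Bernstein's inequality therefore gives the hypothesis of Lemma B.2, with $\lambda=2\iota$, except with probability $4e^{-\iota}$.

There are at most $K$ sweeps. All these events and Equation (15) thus hold together with probability at least $1-7SATe^{-\iota}\ge1-1/T$. On this event, $0\le E(z)\le H$ for every $z$.

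Throughout the next greedy phase, the counts of Lemma 4.1 satisfy $n(z)\le2(N(z)+1)$, where $N$ denotes the counts at the time of the sweep. There are two cases.

- If $N(z)\ge48n_0$, Equation (16) gives $kw^\rho(z)\ge N(z)/3\ge8\iota$. Hence $\check N(z)\ge N(z)/6\ge n(z)/24$. Lemma B.2 gives $E(z)\le\sqrt{192\iota\,\mathbb V_zV_{h+1}/n(z)}+288\iota H/n(z)$.
- If $N(z)<48n_0$, then $n(z)\le98n_0$, so $E(z)\le H\le98n_0H/n(z)$. This case also covers the initial table.

Thus Equation (7) holds in every greedy episode with $\alpha=192\iota$ and $\gamma=288SH^2\iota$.

**Step 3: Bounding the expected regret.** Let $R$ be the regret of the greedy episodes. Lemma 4.1 gives
$$\mathbb ER\le4\Psi(192\iota)+O(S^2AH^5\iota^2).$$
Let $N^{\rm end}$ denote the final counts. By Equation (3), $\mathbb E\sum_zN^{\rm end}(z)\Delta(z)=\mathbb ER$.

A sweep has regret $Hk\,g(\rho)$. On the good event, Equation (16) bounds this by $eH\big(\sum_zN^{\rm end}(z)\Delta(z)+H^2n_0\big)$. Outside that event, the regret of the actual $K$ episodes is at most $T$. Therefore
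$$\mathbb E[\mathrm{Regret}(T)]\le\mathbb ER+eHJ\big(\mathbb ER+H^2n_0\big)+1.$$
This is the second claim of Theorem 3.5. Lemma 4.2 then gives Theorem 3.2. ∎

## D Proof of Theorem 3.3

**Step 1: The construction.** There are two absorbing states, with rewards $1$ and $0$ per step. The initial state is uniform over the other $S-2$ states, which have reward $0$. At step $1$, action $a$ in state $s$ leads to the rewarding state with probability $p_{s,a}$ and to the other absorbing state otherwise. All remaining rows are deterministic.

The $p_{s,a}$ are independent and uniform on the interval of length $1/\phi$ centered at $1/2$. This MDP is $\phi$-smooth: take $\bar\sigma$ to be the absolute difference of $v$ between the two successors.

Condition on the sequence of initial states, and suppose that $s$ occurs $n$ times. Let $N_a$ be the number of plays of $(s,a)$ and let $y=\max_{a'\ne a}p_{s,a'}$. Define
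$$R_a=N_a(y-p_{s,a})_++(n-N_a)(p_{s,a}-y)_+.$$
The expected regret incurred at $s$ is at least $\frac{H-1}2\sum_a\mathbb ER_a$. Indeed, up to the factor $H-1$, the first terms sum to this regret. The second term is nonzero only for the best action and is at most this regret.

**Step 2: A two-point bound.** Fix all parameters except $p_{s,a}$. Compare $p_{s,a}=y-\delta$ with $p_{s,a}=y+\delta$, where both values lie in $[1/4,3/4]$. Put $x=\mathbb E_-N_a$. The divergence between the two laws of the history is at most $22\delta^2x$.

The Bretagnolle–Huber inequality, applied to the event $\{N_a\ge n/2\}$, gives for $n\delta^2\ge1$
$$\mathbb E_-R_a+\mathbb E_+R_a\ge\max\Big\{\delta x,\ \frac{n\delta}4e^{-22\delta^2x}\Big\}\ge\frac{\log(n\delta^2)}{44\delta}.$$
For the last inequality, use the first term if $22\delta^2x\ge\frac12\log(n\delta^2)$ and the second term otherwise.

**Step 3: Integration.** Let $\delta_0=1/(4\phi A)$. With probability at least $1/2$, the interval $[y-\delta_0,y+\delta_0]$ lies in the support of $p_{s,a}$. Hence, if $n\delta_0^2\ge1$,
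$$\mathbb ER_a\ge\frac\phi2\int_{n^{-1/2}}^{\delta_0}\frac{\log(n\delta^2)}{44\delta}\,d\delta=\frac\phi{352}\log^2(n\delta_0^2).$$
By Chebyshev's inequality, $n\ge K/(2S)$ with probability at least $1/2$. In that case $n\delta_0^2\ge\sqrt K$. Summing over $s$ and $a$ proves the first claim.

For the second claim, perturb the MDP with $A=2$ and all $p_{s,a}=1/2$, so that $p_{s,a}=\xi/(\xi+\xi')$. The derivative in $\xi$ lies in $[1/9,1/4]$. Restricting $\xi'$ to the middle third of its range shows that $p_{s,a}$ has density at least $1/\epsilon$ on $[1/2-\epsilon/27,1/2+\epsilon/27]$.

Take $\delta_0=\epsilon/54$. With probability at least $1/27$, the interval $[y-\delta_0,y+\delta_0]$ lies in this range. The same integration completes the proof. ∎

## E Proof of Theorem 3.4

A shared row no longer acts like a shift of one reward, so we use second differences of the optimal value instead. In this appendix, $\lesssim$ and $O(\cdot)$ hide polynomial factors in $S$, $A$ and $H$.

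Write $y=(s,a)$, $j=(y,s')$ and $P_j=P_y(s')$. Let $N_y$ be the number of transitions observed from $y$ before episode $k$, and let $n_y=N_y+1$. Let $W_{P'}^\pi(y)$ be the expected number of visits of $\pi$ to $y$ in one episode under a kernel $P'$. Put
$$\zeta_{P'}(\pi)=\sum_y\frac{W_{P'}^\pi(y)}{n_y}.$$

**Algorithm details.** Let $\mathcal C_k$ be the set of stationary kernels that satisfy Equation (8), in place of the true kernel, at the start of every episode up to $k$. Let $\Pi_k$ be the set of deterministic policies that are optimal for some kernel in $\mathcal C_k$. Choose $(\pi^k,P^k)\in\Pi_k\times\mathcal C_k$ to maximize $\zeta_{P^k}(\pi^k)$, and play $\pi^k$. If $\mathcal C_k$ is empty, play arbitrarily.

**Step 1: All remaining policies are well explored.** With probability at least $1-1/T$, the true kernel $P$ lies in every $\mathcal C_k$. We work on this event, so $\pi^\star\in\Pi_k$.

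For nonnegative numbers, $|a^2-b^2|\le ad+d^2$ implies $|a-b|\le2d$. Let $\beta_y=8\sqrt{\iota/n_y}$. Any $P',P''\in\mathcal C_k$ then satisfy $|\sqrt{P_j'}-\sqrt{P_j''}|\le\beta_y$, and so

$$|P_j'-P_j''|\le2\beta_y\sqrt{P_j''}+\beta_y^2\le P_j''/H+(H+1)\beta_y^2.\tag{17}$$

Let $U_h\le H$ be the value function of $\pi$ under $P'$ for the reward $1/n_y$. With $y=(s,\pi_h(s))$, Equation (17) gives
$$U_h(s)\le(1+1/H)P_yU_{h+1}+O(\iota/n_y).$$
Unrolling gives $\zeta_{P'}(\pi)\lesssim\iota\,\zeta_P(\pi)$. By the choice of $\pi^k$,
$$\max_{\pi\in\Pi_k}\zeta_P(\pi)\le\zeta_{P^k}(\pi^k)\lesssim\iota\,\zeta_P(\pi^k).$$

At the $i$-th visit to $y$ we have $n_y\ge i/H$, so the realized values of $1/n_y$ sum to $O(\iota)$. Lemma B.3 then gives $\sum_k\zeta_P(\pi^k)\lesssim\iota$, except with probability $2e^{-\iota}$.

The maximum above is nonincreasing in $k$, so it is $O(\iota^2/k)$. Thus there is a polynomial $B=B(S,A,H)\ge1$ such that, with probability at least $1-2/T$,

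$$\sum_yW_P^\pi(y)\beta_y^2\le\tau_k:=B\iota^3/k\qquad\text{for all }k\text{ and }\pi\in\Pi_k.\tag{18}$$

**Step 2: Linearization.** Fix $\pi\in\Pi_k$ and $P'\in\mathcal C_k$. Let $V$ and $V'$ be the value functions of $\pi$ under $P$ and $P'$, and let $D=V'-V$. The Bellman equations give
$$D_h(s)=\mathbb E_P^\pi\Big[\sum_{h'\ge h}(P'-P)_{y_{h'}}V'_{h'+1}\,\Big|\,s_h=s\Big].$$
Each summand is $O(\beta_{y_{h'}})$, so Equation (18) gives $\mathbb E_P^\pi D_h(s_h)^2\lesssim\tau_k$. Equation (17) also gives $|(P'-P)_yD_{h+1}|\lesssim\beta_y^2+P_yD_{h+1}^2$. Substituting $V'=V+D$, we obtain
$$D_1(s_1)=\sum_j(P_j'-P_j)G_j^\pi+O(\tau_k),\qquad G_j^\pi:=\sum_hw^\pi(y,h)\big(V_{h+1}(s')-P_yV_{h+1}\big).$$
Note that $|G_j^\pi|\le HW_P^\pi(y)$.

Regard the value $v^\pi=V_1^\pi(s_1)$ as a function of the coordinates $\theta_j=\log\xi_j$. Then $\partial_jv^\pi=P_jG_j^\pi$. Let $u_j^\pi=P_jW_P^\pi(y)$ be the expected number of uses of transition $j$.

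Now take $\pi=\pi^k$, and let $P'\in\mathcal C_k$ be a kernel for which it is optimal. Apply the expansion to both $\pi$ and $\pi^\star$. Put
$$u_j=\max\{u_j^\pi,u_j^{\pi^\star}\},\qquad d_j=|\partial_jv^\pi-\partial_jv^{\pi^\star}|.$$
Equation (18) gives $\beta_y^2\le\tau_kP_j/u_j$ whenever $u_j>0$. With Equation (17), we find
$$g(\pi)\le2\sum_{j:u_j>0}d_j\sqrt{\tau_k/u_j}+O(\tau_k).$$
There are $m=S^2A$ indices $j$. Doubling and subtracting $g(\pi)$ gives

$$g(\pi)\le\frac1m\sum_{j:u_j>0}\Big(4m\,d_j\sqrt{\tau_k/u_j}-g(\pi)\Big)_++O(\tau_k).\tag{19}$$

**Step 3: Averaging second differences.** Let $\bar u_j^\pi$ be the value of $u_j^\pi$ for the original kernel. On the box $[-2/H,2/H]^m$, the probability of every trajectory is within a factor $e^4$ of its original value. The same holds for $u_j^\pi$.

Let $c_j$ and $c_y$ count the uses of $j$ and $y$ in an episode, let $R$ be the return, and put $X=c_j-P_jc_y$. Differentiating the probability of a trajectory gives
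$$\partial_jv^\pi=\mathbb E[RX],\qquad\partial_j^2v^\pi=\mathbb E\big[R\big(X^2-P_j(1-P_j)c_y\big)\big].$$
Since $|X|\le H$ and $\mathbb E|X|\le2u_j^\pi$, both derivatives are $O(\bar u_j^\pi)$ on the box.

For each integer power of two $w$, define
$$F_{j,w}(\theta)=\max\{v^{\pi'}(\theta):\ \pi'\text{ deterministic},\ \bar u_j^{\pi'}\le w\},\qquad t_w=4m\sqrt{2e^4\tau_k/w},$$
whenever this class of policies is nonempty. The class does not depend on $\theta$, and $F_{j,w}$ is $O(w)$-Lipschitz in $\theta_j$.

Consider the $j$-th term in Equation (19). Choose $w$ with $w/2<\max\{\bar u_j^\pi,\bar u_j^{\pi^\star}\}\le w$. The term is at most $(t_wd_j-g(\pi))_+$.

If $t_w>1/H$, then $w\lesssim\tau_k$, and the term is $O(t_ww)=O(\tau_k)$.

If $t_w\le1/H$, expand $v^\pi$ and $v^{\pi^\star}$ by Taylor's theorem in opposite directions along the $j$-th unit vector $\mathbf e_j$. Both policies belong to the class, and $F_{j,w}(\theta)=v^{\pi^\star}(\theta)$. For a suitable polynomial $B'$, we get
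$$t_wd_j-g(\pi)\le Z_{j,w}:=F_{j,w}(\theta+t_w\mathbf e_j)+F_{j,w}(\theta-t_w\mathbf e_j)-2F_{j,w}(\theta)+B'\tau_k.$$
The same expansion, applied to a maximizer of $F_{j,w}(\theta)$, shows that $Z_{j,w}\ge0$ for every outcome $\theta$ and every $w$ with $t_w\le1/H$. We may therefore bound the term by the sum of $Z_{j,w}$ over all such $w\le2H$. There are $O(\iota)$ of them, since each is at least $\tau_k\ge1/K$.

For an $L$-Lipschitz function $F$, the integral of $F(x+t)+F(x-t)-2F(x)$ over any interval telescopes and is at most $2Lt^2$. The variable $\theta_j$ has density at most $2/\epsilon$ on an interval of length at most $\epsilon$. Since $Z_{j,w}\ge0$,
$$\mathbb EZ_{j,w}\lesssim wt_w^2/\epsilon+\tau_k\lesssim\tau_k/\epsilon.$$
Episode $k$ thus contributes $O(\iota\tau_k/\epsilon)$ to the expected regret on the good event. Summing over $k$ gives $O(\iota^5/\epsilon)$, and the failure event adds at most $2$. ∎

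## F Proof of Theorem 3.6

(a) Let $d_h=|V_h^\star(1)-V_h^\star(0)|$, so $d_H=1$. Given the later rows, the four probabilities of moving to the better state at step $h$ are independent and uniform. Hence $d_h=d_{h+1}Y_h$, where the $Y_h$ are i.i.d. Each is the absolute difference of two independent maxima of two uniform variables.

This law has a bounded density, so $c=-\mathbb E\log Y_h$ is positive and finite. Also $\Delta=d_2|U-U'|$ for independent uniform $U$ and $U'$. With $c_0=1/(2c)$, the law of large numbers gives $\log\Delta/\log K\to-1/2$ in probability. Each variance at step $H-1$ has the law of $U(1-U)$, which does not depend on $K$.

(b) For large $K$, the event in (a) and conditions (i) and (ii) hold together with probability at least $1/4$. Let $z$ be the suboptimal triple at $s_1$, and let $k$ attain the minimum in (ii). Then
$$n^k(z)^{-\theta}\le Q^k(z)-Q^\star(z)\le\Delta+K^{-1/2+o(1)}=K^{-1/2+o(1)}.$$
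Thus $z$ is visited at least $K^{1/(2\theta)-o(1)}$ times. By Equation (3), each visit costs $\Delta$, which proves the claim.

(c) Call the states $\mathsf l,\mathsf u,\mathsf x$, and start in $\mathsf l$. Rewards are earned only at step $H$, where they are $0$, $1$ and $1/4$, respectively. The original rows are the same at every step:

| State | Action | to $\mathsf l$ | to $\mathsf u$ | to $\mathsf x$ |
|---|---|---|---|---|
| $\mathsf l$ | 1 | $3/10$ | $1/5$ | $1/2$ |
| $\mathsf u$ | 1 | $0$ | $1/2$ | $1/2$ |
| $\mathsf x$ | 1 | $0$ | $0$ | $1$ |
| $\mathsf l$ or $\mathsf u$ | 2 | $1$ | $0$ | $0$ |
| $\mathsf x$ | 2 | $1/2$ | $1/2$ | $0$ |

Define the normalized value
$$x_h=\frac{V_h^\star(\mathsf x)-V_h^\star(\mathsf l)}{V_h^\star(\mathsf u)-V_h^\star(\mathsf l)},\qquad x_H=\frac14.$$
Suppose that the denominator is positive at step $h+1$ and that $x_{h+1}\in[0.1,0.9]$. Then action $1$ is the only optimal action at $\mathsf l$ and $\mathsf u$, and $x_h=f_h(x_{h+1})$, where
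$$f_h(x)=\frac{\max\{x,a_5\}-a_3x-a_4}{(a_1-a_3)x+a_2-a_4}.$$
The coefficients are perturbed probabilities of step $h$, with original values $(a_1,\dots,a_5)=(\frac12,\frac12,\frac12,\frac15,\frac12)$. The two branches of $f_h$ correspond to the two actions at $\mathsf x$.

At the original values, the denominator of $f_h$ is $3/10$ and
$$f_h(x)=\tfrac53\big|x-\tfrac12\big|+\tfrac16.$$
This map sends $[0.1,0.9]$ into $[1/6,5/6]$. By continuity, there is an absolute $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, every perturbed map has three properties on $[0.1,0.9]$:

- its denominator lies in $[1/4,1]$;
- its values lie in $[0.15,0.85]$;
- both branches have derivative at least $3/2$ in absolute value.

By induction, the recursion is then valid at every step.

Let $\delta=(2/3)^{H-3}\le1/80$. In the row of $(\mathsf x,2,H-1)$, move mass $\delta$ from $\mathsf l$ to $\mathsf u$. This raises $a_5$ by $\delta$ at that step, so the new normalized value satisfies $\delta\le x'_{H-1}-x_{H-1}\le4\delta$. In particular, both sequences stay in $[0.1,0.9]$.

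Suppose that some policy is optimal in both MDPs. It reaches $\mathsf x$ with positive probability at every step $h\ge2$. Hence the two sequences use a common branch at each step $h=H-2,\dots,2$. This gives
$$|x_2'-x_2|\ge(3/2)^{H-3}\delta=1,$$
which is impossible for two points of $[0.1,0.9]$. ∎
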